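# LIPSCHITZIAN ERROR BOUNDS FOR SMOOTH SPARSE CONSTRAINT SYSTEMS ARE EXPONENTIALLY LOCALIZED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint systems are studied in which each constraint couples neighboring blocks of variables in a graph, as in optimal control. The constraint derivatives are assumed bounded and Lipschitz continuous, and the graph is assumed to have bounded degree and subexponential growth. Suppose that a Hoffman-type error bound holds near every feasible point, in some $q$-norm, with a constant independent of the point and of the problem size. It is shown that violations can then be repaired by a correction that decays exponentially with the graph distance from them. The result holds within a size-independent distance of the feasible set in the maximum norm, and it needs no further constraint qualification. In such a region the error bound holds in every $q$-norm, the Euclidean projection is unique, and the feasibility perturbation of feasible SQP methods is computable at a size-independent linear rate. The hypothesis can be certified on subsystems of one finite size. As an application, a smooth objective with nonnegative local terms is driven from a feasible start to approximate stationarity at every node with linear total work.

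## 1. Introduction

This paper concerns problems of the form

$$\min\ f(z)=\sum_{t=1}^N f_t(z)\quad\text{subject to}\quad g_t(z)\in K_t,\quad t=1,2,\dots,N. \tag{1.1}$$

The indices $t$ are the nodes of a connected graph, and $z=(z_1,\dots,z_N)\in\mathbb R^n$ has one block for each node. The smooth functions $f_t$ and $g_t$ depend only on the blocks at $t$ and its neighbors. Each $K_t$ is a nonempty closed convex set, so equality, inequality, and conic constraints are all allowed. When the graph is a path, (1.1) includes discrete-time optimal control over a horizon $N$ with hard constraints on states and inputs.

We write $\mathcal F$ for the feasible set, assumed nonempty. The violation at node $t$ is

$$v_t(z)=g_t(z)-\Pi_{K_t}(g_t(z)),$$

where $\Pi$ denotes Euclidean projection.

A feasible method must return to $\mathcal F$ after each step. The sequential quadratic programming (SQP) method of Wright and Tenny [24] computes, at $z\in\mathcal F$, a step $\Delta z$ that satisfies the linearized constraints. It then replaces this step by a *feasibility perturbation* $\widetilde{\Delta z}$ with

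$$z+\widetilde{\Delta z}\in\mathcal F,\qquad \|\widetilde{\Delta z}-\Delta z\|_2=o(\|\Delta z\|_2). \tag{1.2}$$

Wright and Tenny obtain $\widetilde{\Delta z}$ by projection, assuming that an error bound of Hoffman's type [10],

$$\operatorname{dist}_2(z,\mathcal F)\le\zeta\|v(z)\|_2, \tag{1.3}$$

holds near each feasible point. They point out that the value of the method rests on the cost of this perturbation, and they expect structure to make it cheap in many cases. Their motivating application is model predictive control [21].

For large $N$, the bound (1.3) appears to say little, even if $\zeta$ is independent of $N$. A Euclidean neighborhood of fixed radius admits steps of only $N^{-1/2}$ per node. Conversion to the maximum norm costs a factor $N^{1/2}$. The bound also does not say where the correction falls, so a violation at one stage might seem to require changes throughout the horizon.

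We show that none of these losses occurs. Suppose that the derivatives of the $g_t$ are bounded and Lipschitz continuous. Suppose also that (1.3), or its analogue in any one $q$-norm, holds with the same $\zeta$ in some neighborhood of each feasible point, however small. Our main result, Theorem 3.4, states that every $z$ with $\operatorname{dist}_\infty(z,\mathcal F)\le R$ admits a point $\hat z\in\mathcal F$ with

$$\|\hat z_s-z_s\|\le4\zeta\sum_{t=1}^N e^{-\kappa\varrho(s,t)}\|v_t(z)\|\quad\text{for every node } s, \tag{1.4}$$

where $\varrho$ is the graph distance. The rate $\kappa$ is of order $1/\zeta$, which is best possible. The radius $R$ is independent of $N$ on paths, on grids, and on any other family of graphs with bounded degree and subexponential growth.

On such graphs, the same assumptions have the following consequences, all with constants independent of $N$.

- The error bound holds in every $q$-norm. This implication fails on every family of graphs with exponential growth (Appendix A).
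- Every local minimizer has Lagrange multipliers that are bounded, node by node, in terms of the nearby objective gradients (Corollary 3.5).
- Within a fixed maximum-norm distance of $\mathcal F$, the Euclidean projection onto $\mathcal F$ is unique and localized (Theorem 3.7). The set $\mathcal F$ may be nonconvex, and the Euclidean distance to it may be of order $N^{1/2}$.
- In the same region, a gradient iteration computes a feasibility perturbation to accuracy $\delta$ at every node with $O(N\log(1/\delta))$ evaluations of single constraint blocks (Theorem 3.9).
- Suppose in addition that the $f_t$ are smooth and nonnegative, and that a feasible point with bounded costs $f_t$ is given. Then the Karush-Kuhn-Tucker (KKT) conditions can be met to accuracy $\epsilon$ at every node with $O(N\epsilon^{-(p+1)/p})$ node evaluations, where $p$ is the order of the derivatives used (Theorem 4.2).

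We also show that the hypothesis can be certified on subsystems of a single finite size. On a path, the worst error-bound constant over subhorizons of a given length is therefore either bounded or at least linear in that length (Corollary 2.3).

The closest earlier results rest on invertible matrices. Demko, Moss, and Smith [7] proved that inverses of well-conditioned band matrices decay exponentially. Na and Anitescu [13] and Shin, Anitescu, and Zavala [18] proved exponential decay of sensitivity for dynamic and graph-structured programs. They assume uniform second-order conditions together with controllability or a uniform linear independence constraint qualification (LICQ). Under our assumptions, decay of sensitivity is false, even for strongly convex objectives (Appendix A).

Independence of the norm is known for localized *linear* operators that are bounded below [1, 17, 22], which corresponds to linear equations with a unique solution. Subexponential growth plays a similar role in spectral theory [20]. Theorem 3.7 is a nonlinear counterpart of the maximum-norm stability of $L^2$ projections onto finite element spaces [8].

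For long-horizon optimal control, Na, Anitescu, and Kolar [14] prove global convergence and a local rate that is uniform over the stages, for equality-constrained problems; see also [2]. Pfrommer et al. [15] use stabilizing feedback to obtain complexity bounds that are polynomial in the horizon.

Our proof borrows the idea of Combes and Thomas [5] of conjugating by slowly varying weights. Their perturbation argument is not available here, because there is no matrix to invert, and an arbitrarily small change in the data can destroy an error bound. We show instead that the weighted error-bound constant can never lie in the interval $(2\zeta,3\zeta]$, and then deform the weight continuously. This gives a different correction for each weight. A minimax argument then produces one correction that is good at all nodes.

Section 2 states the perturbation algorithm, the assumptions, and the finite test. Section 3 proves the localization theorem and applies it to the projection and to the algorithm. Section 4 treats the optimization problem, and Section 5 contains closing remarks. Examples that delimit the results are collected in Appendix A.

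### 1.1. Optimality Conditions and Notation

We write $[t]=\{s:\varrho(s,t)\le1\}$, and let $b$ be an upper bound on the size of these sets. The subvector of $z$ indexed by $[t]$ is $z_{[t]}$. The transposed Jacobian of $g_t$ is $\nabla g_t$, and $\nabla_s$ denotes differentiation with respect to $z_s$.

The Lagrangian is $\mathcal L(z,\lambda)=f(z)+\sum_t\lambda_t^Tg_t(z)$. We call $(z,\lambda)$ an *$\epsilon$-KKT pair* if, for every node $t$,

$$\|\nabla_t\mathcal L(z,\lambda)\|\le\epsilon,\qquad \lambda_t\text{ is normal to }K_t\text{ at a point within distance }\epsilon\text{ of }g_t(z). \tag{1.5}$$

For $\epsilon=0$ these are the KKT conditions.

An unmarked norm is Euclidean. If $u$ has a scalar or vector block at each node, $\|u\|_q$ is the $q$-norm of $(\|u_1\|,\dots,\|u_N\|)$. A *weight* is a positive vector $w\in\mathbb R^N$. It is *$\beta$-slow* if $w_s\le e^\beta w_t$ whenever $s\in[t]$. We set

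$$(wu)_t=w_tu_t,\qquad \|u\|_{q,w}=\|wu\|_q,\qquad (Su)_t=\sum_{s\in[t]}\|u_s\|.$$

Distances carry the subscripts of the corresponding norm.

A symmetric nonnegative matrix whose row sums are at most $a$ has norm at most $a$ in every $q$-norm (Schur's test). In particular,

$$\|Su\|_q\le b\|u\|_q,\qquad \|Su\|_{q,w}\le2b\|u\|_{q,w}\quad\text{if $w$ is $\tfrac12$-slow}. \tag{1.6}$$

We fix a function $\Sigma$ such that

$$\sum_te^{-\beta\varrho(s,t)}\le\Sigma(\beta)\quad\text{for all nodes $s$ and all }\beta>0. \tag{1.7}$$

On a path we may take $\Sigma(\beta)=1+2/\beta$. A family of graphs has *subexponential growth* if the largest number $V(j)$ of nodes in a ball of radius $j$ satisfies $V(j)^{1/j}\to1$. In that case $\Sigma(\beta)=\sum_{j\ge0}V(j)e^{-\beta j}$ serves for the whole family.

The constants hidden in $O(\cdot)$ depend only on $b$, $\Sigma$, the quantities $L$ and $\zeta$ below, and, in Section 4, on $p$. They never depend on $N$ or on the block dimensions. The notation $o(\cdot)$ refers to limits for one fixed problem.

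## 2. The Algorithm

The perturbation is computed by the gradient method applied to $\psi(z)=\frac12\|v(z)\|_2^2$. Each iteration evaluates each constraint block once and passes information only between nearby nodes.

**ALGORITHM 2.1 (LFP: Localized Feasibility Perturbation).**

> Given $z^0$, set $\alpha=1/(32b^2L^2)$;
>
> **for** $k=0,1,2,\dots$
>
> $\qquad z_s^{k+1}\leftarrow z_s^k-\alpha\sum_{t\in[s]}\nabla_sg_t(z^k)\,v_t(z^k)$ for all nodes $s$;
>
> **end (for).**

Within an SQP method, we take $z^0=z+\Delta z$ and define $z+\widetilde{\Delta z}$ to be the limit. The analysis uses two assumptions.

**ASSUMPTION 1.** *There is $L\ge1$ such that each $\nabla g_t$ is bounded by $L$ and is Lipschitz continuous with constant $L$ on $\mathbb R^n$.*

It follows that

$$\|g_t(z+u)-g_t(z)\|\le L(Su)_t,\qquad \|g_t(z+u)-g_t(z)-\nabla g_t(z)^Tu\|\le\tfrac L2(Su)_t^2. \tag{2.1}$$

When the constraints confine each block to a bounded box, the nonlinear functions can be cut off outside a larger box without changing $\mathcal F$.

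**ASSUMPTION 2.** *There are $q\in[1,\infty]$ and $\zeta\ge1$ such that every $\bar z\in\mathcal F$ has a neighborhood on which*

$$\operatorname{dist}_q(z,\mathcal F)\le\zeta\|v(z)\|_q.$$

For $q=2$, this is essentially Assumption 3 of [24], imposed on all of $\mathcal F$ with a common constant. Nothing is assumed about the size of the neighborhoods.

The assumption holds with $q=2$ under uniform LICQ, by the stability theory of Robinson [16]. It holds with $q=\infty$ for uniformly contractive dynamics with convex input constraints, as one sees by projecting the inputs and simulating. It is also preserved when redundant constraints are added, so it does not imply the Mangasarian-Fromovitz constraint qualification (MFCQ).

### 2.1. Assumption 2 Can Be Certified on Subsystems

The *subsystem* indexed by a set $I$ of nodes is obtained by dropping the constraints with $t\notin I$.

**THEOREM 2.2.** *Suppose that Assumption 1 holds. Let $\{\chi^a\}$ be finitely many nonnegative functions on the nodes that sum to one. Suppose that $|\chi_s^a-\chi_t^a|\le1/W$ for $s\in[t]$, and that at most $\nu$ of the functions are nonzero somewhere on any one set $[t]$. Suppose also that the subsystem indexed by the support of each $\chi^a$ satisfies Assumption 2 with the same $q$ and with constant $\zeta_0$, where*

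$$4\nu bL\zeta_0\le W.$$

*Then the whole system satisfies Assumption 2 with $\zeta=2\nu\zeta_0$.*

*Proof.* Fix $\bar z\in\mathcal F$ and let $z$ be close to $\bar z$. For each $a$, let $z+d^a$ be a nearest point in the $q$-norm that satisfies subsystem $a$. Let $E$ be the $q$-norm of the vector $(\|d^a\|_q)_a$. Each node belongs to at most $\nu$ subsystems, so $E\le\nu^{1/q}\zeta_0\|v(z)\|_q$. The point $z'=z+\sum_a\chi^ad^a$ satisfies

$$\|z'-z\|_q\le E\le\nu\zeta_0\|v(z)\|_q.$$

For a given node $t$, consider $x=\sum_a\chi_t^a(z+d^a)$. Whenever $\chi_t^a>0$ we have $g_t(z+d^a)\in K_t$. Convexity of $K_t$ and (2.1) therefore give $\|v_t(x)\|=o(E)$. By comparing $z'$ with $x$ on $[t]$, we obtain

$$\|v_t(z')\|\le\frac LW\sum_a(Sd^a)_t+o(E),$$

where the sum runs over the at most $\nu$ indices for which $\chi^a$ does not vanish on $[t]$. Hölder's inequality and (1.6) now yield

$$\|v(z')\|_q\le\frac{bL}W\nu^{1-1/q}E+o(E)\le\tfrac12\|v(z)\|_q$$

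for all $z$ in some neighborhood of $\bar z$.

We repeat the construction. The total displacement is at most $2\nu\zeta_0\|v(z)\|_q$. If the starting point is close enough to $\bar z$, the points therefore stay in that neighborhood and converge to a feasible point. ∎

**COROLLARY 2.3.** *Consider an infinite path of stages satisfying Assumption 1, and fix $q$. Let $\zeta_j\in[1,\infty]$ be the infimum of the constants with which Assumption 2 holds for all subsystems of at most $j$ consecutive stages. Then either $\sup_j\zeta_j<\infty$, or $\zeta_{2W}\ge W/(36L)$ for every positive integer $W$.*

*Proof.* Suppose that $\zeta_{2W}<W/(36L)$ for some $W$. Apply Theorem 2.2 to any finite subsystem of consecutive stages, with $\chi_t^a=\max(0,1-|t/W-a|)$ for integer $a$, with $\nu=b=3$, and with $\zeta_0=W/(36L)$. We obtain $\zeta_j\le6\zeta_0$ for every $j$. ∎

Growth such as $\log j$ or $j^{1/2}$ is thus impossible. Linear growth occurs for the constraints $z_t-z_{t-1}=0$. Finite-size criteria of a similar kind are known for spectral gaps [11] and in the theory of shadowing [23].

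## 3. Localization

Assumptions 1 and 2 are in force throughout this section, and we set

$$\kappa=\frac1{60\,bL\zeta}.$$

We first localize the linearized constraints, and then return to the nonlinear system.

### 3.1. Technical Results

For $\bar z\in\mathcal F$, let $C_t$ be the closed convex cone generated by $K_t-g_t(\bar z)$. Define the linearized violation and the linearized feasible cone by

$$\ell_t(u)=\operatorname{dist}\big(\nabla g_t(\bar z)^Tu,\,C_t\big),\qquad T(\bar z)=\{u:\ell(u)=0\}.$$

We suppress the dependence of $\ell$ on $\bar z$. Each $\ell_t$ is convex and positively homogeneous. As $\tau\downarrow0$, the sets $(K_t-g_t(\bar z))/\tau$ increase to a dense subset of $C_t$. Together with (2.1), this gives

$$\|v_t(\bar z+\tau u)\|=\tau\ell_t(u)+o(\tau), \tag{3.1a}$$

$$\ell_t(u)\le\|v_t(\bar z+u)\|+\tfrac L2(Su)_t^2. \tag{3.1b}$$

The first lemma is standard; compare [12] for the convex case.

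**LEMMA 3.1.** *Let distances be measured in an arbitrary norm $\|\cdot\|_*$ on $\mathbb R^n$. For all $\bar z\in\mathcal F$ and all $u$,*

$$\lim_{\tau\downarrow0}\tau^{-1}\operatorname{dist}_*(\bar z+\tau u,\mathcal F)=\operatorname{dist}_*(u,T(\bar z)). \tag{3.2}$$

*If $\bar z$ is a nearest feasible point to $z$ and $d=z-\bar z$, then*

$$\operatorname{dist}_*(d,T(\bar z))=\|d\|_*. \tag{3.3}$$

*Proof.* For $y\in T(\bar z)$, Assumption 2 and (3.1a) give $\operatorname{dist}_*(\bar z+\tau y,\mathcal F)=o(\tau)$. The upper limit in (3.2) is therefore at most $\|u-y\|_*$.

Conversely, let $\bar z+\tau y^\tau$ be a feasible point nearest to $\bar z+\tau u$. The vectors $y^\tau$ are bounded, and (3.1b) gives $\ell_t(y^\tau)\le\frac L2\tau(Sy^\tau)_t^2$. All their limit points thus lie in $T(\bar z)$, which proves (3.2).

Finally, $\operatorname{dist}_*(\bar z+\tau d,\mathcal F)=\tau\|d\|_*$ for $\tau\in[0,1]$, so (3.3) follows from (3.2). ∎

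The next lemma is the central step. It makes no use of the growth of the graph.

**LEMMA 3.2.** *For every $2\kappa$-slow weight $w$, every $\bar z\in\mathcal F$, and every $u$,*

$$\operatorname{dist}_{q,w}(u,T(\bar z))\le2\zeta\|\ell(u)\|_{q,w}.$$

*Proof.* For any weight $w$, let $H(w)$ be the least nonnegative constant that can replace $2\zeta$ in this inequality, for all $\bar z$ and $u$ simultaneously. By Assumption 2, (3.1a), and (3.2), the weight identically equal to one has $H\le\zeta$. Comparison of the norms shows that $H(w)$ is always finite, and that the componentwise powers of $w$ satisfy

$$H(w^{\theta'})\le(\max w/\min w)^{|\theta'-\theta|}H(w^\theta).$$

Hence $H(w^\theta)$ is continuous in $\theta\in[0,1]$ and is at most $\zeta$ at $\theta=0$. If $w$ is $2\kappa$-slow, so is each $w^\theta$. It therefore suffices to prove, for $2\kappa$-slow weights, that

$$H(w)\le3\zeta\quad\Longrightarrow\quad H(w)\le2\zeta. \tag{3.4}$$

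For $s\in[t]$ we have $|w_s-w_t|\le4\kappa w_s$. By positive homogeneity,

$$|\ell_t(wu)-w_t\ell_t(u)|\le L\sum_{s\in[t]}|w_s-w_t|\,\|u_s\|\le4\kappa L\,(S(wu))_t.$$

From (1.6) and the definition of $\kappa$, it follows that

$$\big|\,\|\ell(wu)\|_q-\|\ell(u)\|_{q,w}\big|\le\frac{\|wu\|_q}{15\zeta}. \tag{3.5}$$

Assume now that $H(w)\le3\zeta$. Take any feasible point, with cone $T$, and any $d$ such that

$$\operatorname{dist}_{q,w}(d,T)=\|d\|_{q,w}=1.$$

Let $y\in T$ be nearest to $wd$ in the unweighted $q$-norm. Since $0\in T$, we have $\|y\|_q\le2$. The unweighted bound and (3.5) give

$$\|wd-y\|_q\le\zeta\|\ell(wd)\|_q\le\zeta\|\ell(d)\|_{q,w}+\tfrac1{15}.$$

Since $\ell(y)=0$, applying (3.5) to $w^{-1}y$ gives $\|\ell(w^{-1}y)\|_{q,w}\le2/(15\zeta)$. Therefore

$$1\le\|d-w^{-1}y\|_{q,w}+\operatorname{dist}_{q,w}(w^{-1}y,T)\le\zeta\|\ell(d)\|_{q,w}+\frac1{15}+\frac{2H(w)}{15\zeta}\le\zeta\|\ell(d)\|_{q,w}+\frac7{15}.$$

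By homogeneity, at every feasible point,

$$\operatorname{dist}_{q,w}(d,T)=\|d\|_{q,w}\quad\Longrightarrow\quad\|d\|_{q,w}\le2\zeta\|\ell(d)\|_{q,w}. \tag{3.6}$$

Now take arbitrary $\bar z\in\mathcal F$ and $u$, and set $z=\bar z+\tau u$. Let $z-d$ be a feasible point nearest to $z$ in $\|\cdot\|_{q,w}$, so that $\|d\|_{q,w}\le\tau\|u\|_{q,w}$. By (3.3), we may apply (3.6) at the point $z-d$. Using (3.1b) at that point, we obtain

$$\operatorname{dist}_{q,w}(\bar z+\tau u,\mathcal F)\le2\zeta\|v(\bar z+\tau u)\|_{q,w}+o(\tau).$$

We divide by $\tau$ and let $\tau\downarrow0$. By (3.1a) and (3.2), $H(w)\le2\zeta$, which proves (3.4). ∎

The correction supplied by Lemma 3.2 depends on the weight. We now remove this dependence.

**LEMMA 3.3.** *For every $\bar z\in\mathcal F$ and every $u$, there is $y\in T(\bar z)$ such that*

$$\|u_s-y_s\|\le2\zeta\sum_te^{-2\kappa\varrho(s,t)}\ell_t(u)\quad\text{for all nodes } s.$$

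*Proof.* We may assume that $\ell(u)\ne0$. Define the $2\kappa$-slow weights $w^{(s)}_t=e^{-2\kappa\varrho(s,t)}$ and the positive numbers $a_s=\|\ell(u)\|_{q,w^{(s)}}$. Since the $q$-norm is at most the $1$-norm, it suffices to find $y\in T(\bar z)$ with $\|u_s-y_s\|\le2\zeta a_s$ for all $s$.

If $q=\infty$, the weight $w_s=1/a_s$ is $2\kappa$-slow and satisfies $\|\ell(u)\|_{\infty,w}\le1$. The claim then follows from Lemma 3.2.

If $q<\infty$, consider the convex, coercive functions

$$\phi_s(y)=\|u-y\|_{q,w^{(s)}}^q-(2\zeta a_s)^q.$$

For any probability vector $\pi$, the weight defined by $w_t^q=\sum_s\pi_s(w_t^{(s)})^q$ is again $2\kappa$-slow, and

$$\sum_s\pi_s\phi_s(y)=\|u-y\|_{q,w}^q-(2\zeta)^q\|\ell(u)\|_{q,w}^q.$$

By Lemma 3.2, the minimum of this expression over $T(\bar z)$ is nonpositive. The expression is continuous, convex in $y$, and linear in $\pi$, and the simplex is compact. The minimax theorem [19] thus gives

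$$\inf_{y\in T(\bar z)}\max_s\phi_s(y)=\max_\pi\inf_{y\in T(\bar z)}\sum_s\pi_s\phi_s(y)\le0.$$

The infimum on the left is attained, by coercivity. Since $w_s^{(s)}=1$, a minimizer has the required property. ∎

### 3.2. Result I: The Error Bound is Localized

Define

$$R=\frac1{128\,b^3L^2\zeta^2\,\Sigma(\kappa)^2},\qquad M=4\zeta\,\Sigma(\kappa/2).$$

**THEOREM 3.4.** *Suppose that Assumptions 1 and 2 hold. For every $z$ with $\operatorname{dist}_\infty(z,\mathcal F)\le R$, there is $\hat z\in\mathcal F$ satisfying (1.4). The same point satisfies*

$$\|z-\hat z\|_{q',w}\le M\|v(z)\|_{q',w} \tag{3.7}$$

*for every $q'\in[1,\infty]$ and every $(\kappa/2)$-slow weight $w$. If the $g_t$ are affine, these conclusions hold for all $z\in\mathbb R^n$.*

*Proof.* Set $m_s=\sum_te^{-\kappa\varrho(s,t)}\|v_t(z)\|$. For $\eta\in(0,R]$, let $r(\eta)$ be the distance from $z$ to $\mathcal F$ in the norm

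$$\|u\|_*=\max_s\frac{\|u_s\|}{m_s+\eta}.$$

We claim that

$$r(\eta)\le8\zeta\quad\Longrightarrow\quad r(\eta)\le4\zeta. \tag{3.8}$$

Write $r=r(\eta)$ and $a_s=m_s+\eta$. The weight $a$ is $\kappa$-slow. By (2.1) we have $\|v_t(z)\|\le bLR$, so that

$$a_s\le A:=2bL\,\Sigma(\kappa)R.$$

Let $\bar z$ be a nearest feasible point in $\|\cdot\|_*$, and let $d=z-\bar z$. Since $\|d_s\|\le ra_s$, the quantity $(Sd)_t$ is bounded both by $brA$ and by $2bra_t$. Hence (3.1b) gives

$$\ell_t(d)\le\|v_t(z)\|+Lb^2r^2A\,a_t. \tag{3.9}$$

Since $a_t\le e^{\kappa\varrho(s,t)}a_s$, we also have $\sum_te^{-2\kappa\varrho(s,t)}a_t\le\Sigma(\kappa)a_s$. Lemma 3.3 therefore provides $y\in T(\bar z)$ with

$$\|d_s-y_s\|\le2\zeta\big(1+Lb^2r^2A\,\Sigma(\kappa)\big)a_s\quad\text{for all } s.$$

When $r\le8\zeta$, the definition of $R$ shows that the right-hand side is at most $4\zeta a_s$. By (3.3), $r\le\|d-y\|_*\le4\zeta$, which proves (3.8).

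We have $r(R)\le1$ and $r(\eta/2)\le2r(\eta)$. By induction using (3.8), $r(2^{-j}R)\le4\zeta$ for all $j$. Any limit point $\hat z$ of the corresponding nearest points satisfies (1.4).

For a $(\kappa/2)$-slow weight, we have $w_se^{-\kappa\varrho(s,t)}\le e^{-\kappa\varrho(s,t)/2}w_t$. Thus (3.7) follows from (1.4) and Schur's test.

If the $g_t$ are affine, the last term in (3.9) is absent, and $r(\eta)\le2\zeta$ for all $z$ and $\eta$. ∎

In particular, a banded linear system with error-bound constant $\zeta$ in one $q$-norm has constant at most a fixed multiple of $L\zeta^2$ in every other, regardless of its size.

Lemma 3.3 also has a dual form.

**COROLLARY 3.5.** *Suppose that Assumptions 1 and 2 hold, and let $\bar z$ be a local minimizer over $\mathcal F$ of a differentiable function $\varphi$. Then there are vectors $\lambda_t$, normal to $K_t$ at $g_t(\bar z)$, such that*

$$\nabla\varphi(\bar z)+\sum_t\nabla g_t(\bar z)\lambda_t=0,\qquad \|\lambda_t\|\le2\zeta\sum_se^{-2\kappa\varrho(s,t)}\|\nabla_s\varphi(\bar z)\|.$$

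*In particular, $\|\lambda\|_{q',w}\le M\|\nabla\varphi(\bar z)\|_{q',w}$ for all $q'$ and all $(\kappa/2)$-slow weights $w$.*

*Proof.* Let $d=-\nabla\varphi(\bar z)$, and let $a_t$ be the asserted bound on $\|\lambda_t\|$. By (3.2), $d^Ty\le0$ for all $y\in T(\bar z)$. For any $u$, with $y$ taken from Lemma 3.3,

$$d^Tu\le d^T(u-y)\le\sum_ta_t\ell_t(u).$$

The right-hand side is the support function of the compact convex set of sums $\sum_t\nabla g_t(\bar z)\lambda_t$ in which $\lambda_t$ lies in the polar of $C_t$ and $\|\lambda_t\|\le a_t$. Hence $d$ belongs to this set. The last assertion follows from Schur's test. ∎

### 3.3. Result II: The Projection is Unique and Localized

Define the constants

$$\gamma=\frac1{30bLM},\qquad \Gamma=\Sigma(2\gamma)^{1/2},\qquad \bar v=\min\Big(\frac R{2M},\ \frac1{40b^2LM^2}\Big),$$

and note that $\gamma\le\kappa/2$. To each node $s$ we attach an inner product and a norm:

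$$\langle u,u'\rangle_s=\sum_te^{-2\gamma\varrho(s,t)}u_t^Tu_t',\qquad |u|_s=\langle u,u\rangle_s^{1/2}.$$

Thus $|\cdot|_s=\|\cdot\|_{2,w}$ with $w_t=e^{-\gamma\varrho(s,t)}$. For the rest of Section 3, $w$ denotes this weight. We have

$$\|u_s\|\le|u|_s\le\min\Big(\Gamma\|u\|_\infty,\ \sum_te^{-\gamma\varrho(s,t)}\|u_t\|\Big). \tag{3.10}$$

We work in the region

$$\mathcal N=\{z:\ \operatorname{dist}_\infty(z,\mathcal F)\le R,\ \ |v(z)|_s\le\bar v\text{ for all } s\}.$$

It contains every point whose maximum-norm distance from $\mathcal F$ is at most $\Delta_{\rm def}:=\bar v/(bL\Gamma)$.

**LEMMA 3.6.** *For all $z$, $\lambda$, $u$, and $s$,*

$$\Big|\sum_tw_t^2\lambda_t^T\nabla g_t(z)^Tu-\Big\langle\sum_t\nabla g_t(z)\lambda_t,\ u\Big\rangle_s\Big|\le\frac{|\lambda|_s|u|_s}{10M}.$$

*Proof.* The difference equals $\sum_t\sum_{j\in[t]}(w_t^2-w_j^2)\lambda_t^T\nabla_jg_t(z)^Tu_j$. For $j\in[t]$ we have $|w_t^2-w_j^2|\le3\gamma w_tw_j$. By the Cauchy-Schwarz inequality and (1.6), the difference is at most $3\gamma bL|\lambda|_s|u|_s$ in magnitude. ∎

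**THEOREM 3.7.** *Suppose that Assumptions 1 and 2 hold. Every $z\in\mathcal N$ has a unique Euclidean projection $\bar z$ onto $\mathcal F$, and*

$$\|z_s-\bar z_s\|\le|z-\bar z|_s\le2M|v(z)|_s\quad\text{for all nodes } s.$$

*Proof.* Set $\delta=4M\bar v$, so that $b^2LM\delta\le1/10$. We first consider any point $x$ that has a Euclidean projection $\bar x$ for which $d=x-\bar x$ satisfies $\|d\|_\infty\le\delta$.

By Corollary 3.5, $d=\sum_t\nabla g_t(\bar x)\lambda_t$, where $\|\lambda\|_\infty\le M\delta$ and $|\lambda|_s\le M|d|_s$. Let $y\in\mathcal F$ and $u=y-\bar x$. Since $\lambda_t^T(g_t(y)-g_t(\bar x))\le0$, we have from (2.1) that

$$\lambda_t^T\nabla g_t(\bar x)^Tu\le\tfrac L2\|\lambda_t\|(Su)_t^2. \tag{3.11}$$

Summation over $t$ gives $d^Tu\le\frac1{20}\|u\|_2^2$. Hence $\|x-y\|_2^2\ge\|d\|_2^2+\frac9{10}\|u\|_2^2$, and $\bar x$ is the only projection of $x$.

Suppose in addition that $\|x-y\|_\infty\le\delta$, so that $\|u\|_\infty\le2\delta$. We multiply (3.11) by $w_t^2$ and sum. Lemma 3.6 and (1.6) yield

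$$\langle d,u\rangle_s\le\big(\tfrac1{10}+b^2LM\|u\|_\infty\big)|d|_s|u|_s\le\tfrac13|d|_s|u|_s.$$

Since $d=(x-y)+u$, it follows that $|d|_s\le|x-y|_s+\frac13(|d|_s+|x-y|_s)$, that is,

$$|d|_s\le2|x-y|_s. \tag{3.12}$$

Now let $z\in\mathcal N$, take $\hat z$ from Theorem 3.4, and set $x^\theta=\hat z+\theta(z-\hat z)$ for $\theta\in[0,1]$. By (3.7),

$$|x^\theta-\hat z|_s\le M|v(z)|_s\le\delta/4\quad\text{for all } s. \tag{3.13}$$

Let $\Theta$ be the set of $\theta$ for which $x^\theta$ has a projection within maximum-norm distance $\delta/2$. This set is closed and contains $0$.

If $\theta\in\Theta$, the projection of $x^\theta$ is unique. All projections of $x^{\theta'}$ therefore converge to it as $\theta'\to\theta$, and so they eventually lie within maximum-norm distance $\delta$ of $x^{\theta'}$. By (3.12) with $y=\hat z$, together with (3.13), they then lie within distance $\delta/2$. Thus $\Theta$ is also open in $[0,1]$, and $1\in\Theta$. The estimate follows from (3.12) and (3.13) at $\theta=1$. ∎

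### 3.4. Result III: Algorithm LFP Has a Size-Independent Rate

It is well known that an error bound yields a gradient inequality for $\psi$, and hence linear convergence, in a Euclidean neighborhood of $\mathcal F$. Such inequalities are compared with constraint qualifications in [25]. We need a version that holds around each node and throughout $\mathcal N$. The error term $\xi$ below is used in Section 4.

**LEMMA 3.8.** *Let $c=\alpha/(8M^2)$. Suppose that $z\in\mathcal N$, that $\|\xi\|_\infty\le\bar v$, and that $z^+=z-\alpha(\nabla\psi(z)+\xi)$. Then $\operatorname{dist}_\infty(z^+,\mathcal F)\le R$, and*

$$|v(z^+)|_s^2\le(1-c)|v(z)|_s^2+c\,(6M|\xi|_s)^2\quad\text{for all nodes } s.$$

*Proof.* Write $v=v(z)$, $h=\nabla\psi(z)=\sum_t\nabla g_t(z)v_t$, and $u=z^+-z$. Let $d=z-\hat z$, with $\hat z$ from Theorem 3.4. The first claim follows from

$$\|d\|_\infty\le M\bar v\le R/2,\qquad \|u\|_\infty\le\alpha(bL+1)\bar v\le R/2.$$

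Since $g_t(\hat z)\in K_t$, the characterization of the projection onto $K_t$ gives

$$\|v_t\|^2\le v_t^T(g_t(z)-g_t(\hat z))\le v_t^T\nabla g_t(z)^Td+\tfrac L2\bar v\,(Sd)_t^2.$$

We multiply by $w_t^2$ and sum. Using Lemma 3.6, (1.6), and $|d|_s\le M|v|_s$, we find that

$$|v|_s^2\le M|h|_s|v|_s+\big(\tfrac1{10}+2b^2LM^2\bar v\big)|v|_s^2.$$

The coefficient in parentheses is less than $1/2$, so

$$|v|_s\le2M|h|_s. \tag{3.14}$$

The function $\frac12\operatorname{dist}(\cdot,K_t)^2$ has a $1$-Lipschitz gradient. Since $\|v_t\|\le1$, it follows from (2.1) that

$$\tfrac12\|v_t(z^+)\|^2\le\tfrac12\|v_t\|^2+v_t^T\nabla g_t(z)^Tu+L^2(Su)_t^2.$$

We again multiply by $w_t^2$ and sum. Lemma 3.6, (3.14), and $4b^2L^2\alpha=1/8$ give

$$\begin{aligned}\tfrac12|v(z^+)|_s^2-\tfrac12|v|_s^2&\le\langle h,u\rangle_s+\tfrac14|h|_s|u|_s+4b^2L^2|u|_s^2\\&\le\alpha\big(-\tfrac58|h|_s^2+\tfrac32|h|_s|\xi|_s+\tfrac18|\xi|_s^2\big)\\&\le\alpha\big(-\tfrac14|h|_s^2+2|\xi|_s^2\big).\end{aligned}$$

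The result follows from (3.14) and $4\alpha=32M^2c$. ∎

**THEOREM 3.9.** *Suppose that Assumptions 1 and 2 hold and that $z^0\in\mathcal N$. Then Algorithm LFP converges to a point $z^\infty\in\mathcal F$, and*

$$\|z_s^k-z_s^\infty\|\le\frac2c(1-c)^{k/2}|v(z^0)|_s\quad\text{for all $s$ and $k$}. \tag{3.15}$$

*In particular, let $z\in\mathcal F$, and let $\Delta z$ satisfy $\|\Delta z\|_\infty\le\Delta_{\rm def}$ and $g_t(z)+\nabla g_t(z)^T\Delta z\in K_t$ for all $t$. Then the perturbation $\widetilde{\Delta z}=z^\infty-z$ obtained from $z^0=z+\Delta z$ satisfies*

$$\|\widetilde{\Delta z}-\Delta z\|_{q'}=O\big(\|\Delta z\|_\infty\|\Delta z\|_{q'}\big)\quad\text{for every }q'\in[1,\infty]. \tag{3.16}$$

*Proof.* By induction using Lemma 3.8 with $\xi=0$, the iterates remain in $\mathcal N$ and satisfy $|v(z^k)|_s\le(1-c)^{k/2}|v(z^0)|_s$. Moreover,

$$\|z_s^{k+1}-z_s^k\|\le2\alpha bL|v(z^k)|_s\le|v(z^k)|_s.$$

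Summation of the geometric series gives (3.15), and the limit is feasible by continuity.

For the second claim, (2.1) gives $\|v_t(z^0)\|\le\frac12bL\|\Delta z\|_\infty(S\Delta z)_t$. We insert this estimate into (3.15) with $k=0$, and use (3.10) and Schur's test. ∎

Thus (1.2) holds in a much stronger form, over a maximum-norm trust region of fixed radius. By (3.15), $O(\log(1/\delta))$ passes over the nodes give accuracy $\delta$ at every node.

## 4. Global Convergence with Linear Work

We now apply Lemma 3.8 to the optimization problem (1.1). Complexity bounds for nonconvex problems are usually proportional to the initial objective gap, which here is of order $N$. If each iteration evaluates every node, they allow total work of order $N^2$. Localization makes it possible to work only at the nodes where (1.5) fails, while staying close to $\mathcal F$ everywhere.

**ASSUMPTION 3.** *Each $f_t$ is nonnegative, and its gradient satisfies the conditions of Assumption 1. For some integer $p\ge1$, the $p$th derivatives of all $f_t$ and $g_t$ are Lipschitz continuous with constant $L$. A point $z^0\in\mathcal F$ is given with $f_t(z^0)\le L$ for all $t$.*

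To *evaluate node $t$* is to compute the Taylor polynomials $\tilde f_t$ and $\tilde g_t$ of degree $p$ at the current value of $z_{[t]}$, which becomes the *center* of that node. As in structured trust-region methods [6], each node has its own trust region. It keeps its models until its variables leave that region. We write

$$\tilde v_t=\tilde g_t-\Pi_{K_t}(\tilde g_t),\qquad P_t=\tilde f_t+\frac1{2\mu}\|\tilde v_t\|^2.$$

**ALGORITHM 4.1 (LTR: Localized Trust Regions).**

> Given $z^0\in\mathcal F$, $\epsilon\in(0,1]$, and $\theta\in(0,1]$, set $\Delta=\theta\epsilon^{1/p}$ and $\mu=\theta^{p+1}\epsilon$;
>
> Evaluate every node at $z^0$;
>
> **for** $k=0,1,2,\dots$
>
> $\qquad\lambda_t\leftarrow\tilde v_t(z^k)/\mu$ for all $t$;
>
> $\qquad r\leftarrow\sum_t\big(\nabla\tilde f_t(z^k)+\nabla\tilde g_t(z^k)\lambda_t\big)$;
>
> $\qquad$**if** $\|r\|_\infty\le\epsilon/2$, STOP;
>
> $\qquad u_s\leftarrow-\alpha\mu r_s$ if $\|r_s\|>\epsilon/2$, and $u_s\leftarrow0$ otherwise;
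>
> $\qquad z^{k+1}\leftarrow z^k+u$;
>
> $\qquad$Evaluate each node $t$ for which $z_{[t]}^{k+1}$ is farther than $\Delta$ from its center;
>
> **end (for).**

Note that $r=\sum_t\nabla P_t(z^k)$. We call each nonzero $u_s$ a *block update*. It affects $\lambda$ and $r$ only within distance two of $s$, so only those entries need to be recomputed.

The proof below uses a weighted energy estimate of the kind employed for extended dissipative systems [9].

**THEOREM 4.2.** *Suppose that Assumptions 1, 2, and 3 hold. There is $\theta>0$, depending only on $b$, $L$, $\zeta$, $\Sigma$, and $p$, such that the following statements hold for every $\epsilon\in(0,1]$.*

*(a) Every iterate of Algorithm LTR lies in $\mathcal N$, within maximum-norm distance $O(\mu)$ of $\mathcal F$.*

*(b) The algorithm stops after $O(N\epsilon^{-(p+1)/p})$ node evaluations and $O(N\epsilon^{-3})$ block updates.*

*(c) No single node is evaluated more than $O(\Sigma(\mu)\epsilon^{-(p+1)/p})$ times.*

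*(d) The final pair $(z,\lambda)$ is an $\epsilon$-KKT pair with $\|\lambda\|_\infty=O(1)$. It remains so when $z$ is replaced by any iterate of Algorithm LFP started from $z$, or by the feasible limit of those iterates.*

*Proof.* Until the last paragraph, the constants in $O(\cdot)$ do not depend on $\theta$. The parameters satisfy

$$\Delta^{p+1}\le\mu\le\theta\min(\epsilon,\Delta),\qquad \Delta^p\le\theta\epsilon.$$

Within distance $2\Delta$ of a center, Taylor's theorem gives three bounds:

- the model values are in error by at most $2L\Delta^{p+1}$;
- the model gradients are in error by at most $2L\theta\epsilon$;
- the first and second derivatives of the models are bounded by $3L$.

We first prove (a). Set $Y=72bL^2M\Gamma$ and require $\theta\le\bar v/Y$. We show by induction that

$$z^k\in\mathcal N,\qquad |v(z^k)|_s\le Y\mu\quad\text{for all } s. \tag{4.1}$$

This holds for $k=0$. If it holds at $z^k$, then at that point

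$$\mu r_s-\nabla_s\psi=\sum_{t\in[s]}\Big(\mu\nabla_s\tilde f_t+\nabla_s\tilde g_t(\tilde v_t-v_t)+(\nabla_s\tilde g_t-\nabla_sg_t)v_t\Big).$$

Since $I-\Pi_{K_t}$ is nonexpansive and $\theta Y\le1$, this vector has norm at most $b(3L+6L^2+2L)\mu$. At nodes that are not updated, $\|\mu r_s\|\le\mu/2$. Hence

$$u=-\alpha(\nabla\psi(z^k)+\xi)\quad\text{with}\quad\|\xi\|_\infty\le12bL^2\mu\le\bar v.$$

Since $6M|\xi|_s\le Y\mu\le\bar v$, Lemma 3.8 gives (4.1) at $z^{k+1}$. Statement (a) now follows from (3.7).

By (4.1), we have $\|\lambda\|_\infty\le Y+2L$, $\|\nabla P_t(z^k)\|=O(1)$, and $\|u\|_\infty=O(\mu)$. For small $\theta$, it follows that $\|\tilde v_t(z^k)\|\le1$ and $(Su)_t\le\Delta$. In particular, each step stays within $2\Delta$ of every center.

Next we bound the distance travelled by each block. As in the proof of Lemma 3.8, with the models held fixed,

$$P_t(z^k+u)\le P_t(z^k)+\nabla P_t(z^k)^Tu+\frac{8L^2}\mu(Su)_t^2.$$

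Let $w$ be any $\mu$-slow weight, with $\mu\le1/2$. We multiply this inequality by $w_t$ and sum over $t$. Since $|w_t-w_s|\le2\mu w_s$ for $t\in[s]$, the linear terms contribute at most

$$-\sum_sw_s\|r_s\|\|u_s\|+O(\mu)\sum_sw_s\|u_s\|.$$

The quadratic terms contribute at most

$$\frac{16b^2L^2}\mu\sum_sw_s\|u_s\|^2=\frac12\sum_sw_s\|r_s\|\|u_s\|.$$

The step therefore decreases $\sum_tw_tP_t$ by at least $\epsilon(\frac14-O(\theta))\sum_sw_s\|u_s\|$.

Let $\Lambda_s$ be the total length of the updates to block $s$ up to any given iteration. Node $t$ has then been reevaluated at most $(S\Lambda)_t/\Delta$ times. Each reevaluation changes $P_t$ by $O(\Delta^{p+1})=O(\theta\epsilon\Delta)$, because the old and new model violations are both $O(\mu)$. By (1.6), all reevaluations together increase $\sum_tw_tP_t$ by at most $O(\theta\epsilon)\sum_sw_s\Lambda_s$.

Initially $P_t\le L$, and at all times $P_t\ge-2L$. For sufficiently small $\theta$, we conclude that

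$$\sum_sw_s\Lambda_s\le\frac{24L}\epsilon\sum_tw_t. \tag{4.2}$$

Each block update has length at least $\alpha\mu\epsilon/2$, so the algorithm stops.

To prove (d), let $z$ be the final iterate. By (3.15) and (4.1), each point $z'$ mentioned in (d) satisfies $\|z'-z\|_\infty=O(\mu)$. Therefore

$$\|\nabla_s\mathcal L(z',\lambda)\|\le\|r_s\|+O(\theta\epsilon)\quad\text{for all } s.$$

Also, $\lambda_t$ is normal to $K_t$ at $\Pi_{K_t}(\tilde g_t(z))$, which lies within $O(\mu)$ of $g_t(z')$. For small $\theta$, we obtain (1.5).

We now fix $\theta$. Taking $w\equiv1$ in (4.2) gives $\sum_s\Lambda_s\le24LN/\epsilon$. There are thus at most $N+24bLN/(\epsilon\Delta)$ evaluations and $48LN/(\alpha\mu\epsilon^2)$ block updates, which proves (b). Taking $w_t=e^{-\mu\varrho(s,t)}$ gives $\Lambda_s\le24L\Sigma(\mu)/\epsilon$, which proves (c). ∎

The exponent $(p+1)/p$ is the optimal one for unconstrained problems with Lipschitz $p$th derivatives and unrestricted dimension [3, 4]. Unlike the global convergence theorems of [24], the conclusion has no alternative case in which MFCQ fails. By (a), the algorithm can also be interrupted at any iteration, and Algorithm LFP then restores feasibility by moving each block a distance $O(\mu)$.

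## 5. Conclusions

For smooth constraints on graphs of bounded degree and subexponential growth, a Lipschitzian error bound in one norm implies an exponentially localized bound on a maximum-norm neighborhood of fixed radius. The converse is immediate, so the hypothesis cannot be weakened. Thus the condition that Wright and Tenny used to show that a feasibility perturbation exists also makes the perturbation inexpensive, provided that its constant is uniform.

Our constants are far from tight. Algorithm LFP attains exact feasibility only in the limit, and the choice of $\theta$ in Algorithm LTR requires bounds on the problem constants. We do not claim that the bound $O(N\epsilon^{-3})$ on block updates is optimal.

## Appendix A. Limits of Localization

*The decay rate.* On a path, take the scalar constraints $z_1=0$ and $z_t-(1-1/\zeta)z_{t-1}=0$ for $t\ge2$, where $\zeta\ge2$. Then $\mathcal F=\{0\}$, and Assumption 2 holds with constant $\zeta$ for every $q$. The point $z_t=\delta(1-1/\zeta)^{t-1}$ violates only the first constraint. A rate in (1.4) that is valid for all $N$ therefore cannot exceed $-\log(1-1/\zeta)\le2/\zeta$.

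*The growth condition.* Consider a family of connected graphs of bounded degree that does not have subexponential growth. Since $V(i+j)\le V(i)V(j)$, Fekete's lemma provides $\beta>1$ with $V(j)\ge\beta^j$ for all $j$.

Given $j$, choose a graph in the family and a node $o$ whose ball of radius $j$ has at least $\beta^j$ nodes. Take a breadth-first spanning tree rooted at $o$. Let $n_t$ be the number of descendants of $t$ in the ball, counting $t$ itself. Define the matrix $A$ by $A_{ts}=(n_s/n_t)^{1/2}$ when $s$ is a child of $t$ in the ball, and $A_{ts}=0$ otherwise. The rows of $A$ have disjoint supports and norm at most one, so $\|A\|_2\le1$.

With $\vartheta=\beta^{-1/4}$, the system $(I-\vartheta A)z=0$ satisfies Assumptions 1 and 2 with $L=2$, $q=2$, and $\zeta=1/(1-\vartheta)$. For $s$ in the ball, the $(o,s)$ entry of $(I-\vartheta A)^{-1}$ is

$$\vartheta^{\varrho(o,s)}(n_s/n_o)^{1/2}\ge\vartheta^jn_o^{-1/2}.$$

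The error-bound constant in the maximum norm is therefore at least $\vartheta^jn_o^{1/2}\ge\beta^{j/4}$, which is unbounded. Together with Theorem 3.4, this shows that uniform Euclidean error bounds imply uniform maximum-norm error bounds on a bounded-degree family if and only if the family has subexponential growth.

*Sensitivity of minimizers.* Consider the problem

$$\min\ \sum_{t=1}^N\big(a_t+\tfrac12a_t^2+\tfrac12x_t^2\big)\quad\text{subject to}\quad x_0=\delta,\quad\pm(x_t-x_{t-1})\le a_t,\quad t=1,\dots,N.$$

MFCQ holds everywhere. Assumption 2 holds with $q=\infty$ and $\zeta=2$, since any point can be repaired by resetting $x_0$ and increasing the $a_t$.

Every feasible point has $a_t\ge0$ and $x_t\ge\delta-\sum_ja_j$. For $\delta\ge0$, its objective value is thus at least $\frac12N\delta^2+(1-N\delta)\sum_ja_j$. When $0\le\delta\le1/N$, the unique solution is therefore $x_t=\delta$, $a_t=0$. A small change in the initial state reaches the last stage undiminished. The exponential decay of sensitivity proved in [18] under uniform LICQ consequently fails under Assumption 2, although (1.4) holds.
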